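# A SHORT PROOF OF WOLF'S BOUNDS FOR MARKOVIAN DECISION PROCESSES WITH UNCERTAIN BERNOULLI REWARDS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION AND REVIEW OF LITERATURE

Suppose that a decision maker steers a system through finitely many states. The alternative chosen in each state fixes the probabilities of the next transition, and these probabilities are known. Each transition pays one of two distinct rewards. The chance of the larger reward is unknown and has a beta prior distribution, independently for the different transitions and alternatives. Rewards are discounted by a factor $\beta$, $0<\beta<1$, over an infinite horizon.

With known rewards, the value of such a system can be found by the policy iteration of Howard (5). With uncertain rewards, the parameters of the priors become part of the state, as in the work of Martin (8) on uncertain transition probabilities, and the state space is infinite. The main theorem of Wolf (13, Theorems 5.2 and 5.5, combined in equation (5.62)) places the value between the values of two problems of Howard's type. The first pays the expected rewards, and the second adds an explicit bonus to each of them. Wolf obtains the upper bound from a long induction on the horizon which compares the values before and after an observation (his Theorem 5.3). He then rewrites the functional equation with unknown interpolation coefficients and estimates these.

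Bonuses have since become common. For uncertain transition probabilities with Dirichlet priors, Kolter and Ng (6) and Araya-López, Thomas and Buffet (1) bound the finite-horizon value by limiting how far a posterior can move from a fixed prior. Sorg, Singh and Lewis (10) use a bonus proportional to the posterior standard deviation. For bandit problems, Brezzi and Lai (2) bound the Gittins index by the mean plus $\beta/(1-\beta)$ times the standard deviation of the prior. These results concern other models or other constants, and no other proof of Wolf's upper bound is known to the author.

This paper proves Wolf's theorem by substituting one explicit function into the functional equation for each bound. No two posterior values are compared, and none of Wolf's intermediate results is used. The argument also gives a smaller bonus than his, proportional to the variance of the prior.

Several ingredients are borrowed. The comparison principle is the standard one for monotone contractions; see Denardo (3). The lower bound comes from a stationary strategy, as in Wolf (13) and van Hee (11). The function used for the upper bound has one term for each unknown parameter, in the manner of Whittle's relaxation (12). In the bandit case, the smaller bonus is the knowledge gradient bonus of Ryzhov, Powell and Frazier (9) for an arm tied with its best rival. Edwards, Fearnhead and Glazebrook (4) study that bonus, as a heuristic score, for Bernoulli rewards.

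Chapter II sets out the model. Chapter III proves the bounds and deduces Wolf's tests for an optimal alternative.

## II. THE DECISION PROCESS AND ITS VALUE

### A. The Reward Structure

There are $N$ states, and state $i$ has $K_i$ alternatives. Call the triple $e=(i,j,k)$ an *arc*. It stands for a transition from $i$ to $j$ under alternative $k$. In every sum over $j$, the letter $e$ denotes this triple. Let

- $p_e$ = the transition probability $p^k_{i,j}$, so that $\sum_j p_e=1$;
- $R_e(1)>R_e(2)$ = the two rewards on $e$, and $d_e=R_e(1)-R_e(2)$;
- $s_e,\ t_e-s_e$ = the parameters of the beta prior for the chance of $R_e(1)$, where $0<s_e<t_e$;
- $\psi$ = the vector of all pairs $(s_e,t_e)$.

The mean of the prior, its variance and the expected reward are

$$\mu_e(\psi)=\frac{s_e}{t_e},\qquad V_e(\psi)=\frac{\mu_e(1-\mu_e)}{t_e+1},\qquad E_e(\psi)=R_e(2)+d_e\,\mu_e. \tag{2.1}$$

When $e$ is traversed, put $x=1$ if $R_e(1)$ is received and $x=0$ otherwise. Then $x=1$ has probability $\mu_e$. The pair $(s_e,t_e)$ is updated to $(s_e+x,\,t_e+1)$, and the other pairs are unchanged. The new mean is

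$$\mu_e'=\frac{t_e\mu_e+x}{t_e+1}. \tag{2.2}$$

Write $M_ef(\psi)$ for the expectation, over $x$, of a function $f$ at the updated vector. By (2.2), $M_e$ leaves every affine function of the means unchanged.

### B. The Functional Equations

For a bounded function $f=\{f_i(\psi)\}$ let

$$S_i^kf(\psi)=\sum_j p_e\big[E_e(\psi)+\beta M_ef_j(\psi)\big],\qquad (Bf)_i=\max_{1\le k\le K_i}S_i^kf. \tag{2.3}$$

The operator $B$ preserves order and is a contraction of modulus $\beta$ in the supremum norm. The value $v=\{v_i(\psi)\}$ is its unique bounded fixed point. The equation $v=Bv$ is Wolf's equation (4.10).

For a vector $A=(A_e)$ of known rewards, Howard's value $u(A)$ is likewise the unique solution of

$$u_i(A)=\max_{1\le k\le K_i}\sum_j p_e\big[A_e+\beta u_j(A)\big]. \tag{2.4}$$

**Lemma 2.1.** Let $W$ be bounded on a set $\Psi$ of parameter vectors which is closed under updating. If $BW\le W$ on $\Psi$, then $v\le W$ on $\Psi$. If $BW\ge W$ on $\Psi$, then $v\ge W$ on $\Psi$. The corresponding statements hold for equation (2.4).

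**Proof.** In the first case $W\ge BW\ge B^2W\ge\cdots$, and the contraction property gives $B^nW\to v$ on $\Psi$. The other cases are the same. Q.E.D.

## III. BOUNDS FOR THE VALUE

### A. The Lower Bound

**Theorem 3.1.** For every state $i$ and prior $\psi^0$, $\;u_i(E(\psi^0))\le v_i(\psi^0)$.

**Proof.** For each $i$, let $\omega_i$ attain the maximum in (2.4) with $A=E(\psi^0)$. Let $P$ be the transition matrix of these alternatives, and let $q(\psi)$ be their vector of expected immediate rewards. Put

$$W(\psi)=[I-\beta P]^{-1}q(\psi).$$

This function is affine in the means, so it is bounded and unchanged by every $M_e$. The identity $W=q+\beta PW$ therefore reads $W_i=S_i^{\omega_i}W$. Hence $W\le BW$, and Lemma 2.1 gives $W\le v$. By the choice of the $\omega_i$, $W(\psi^0)=u(E(\psi^0))$. Q.E.D.

### B. The Upper Bound

Define

$$G_e(\psi)=E_e(\psi)+\frac{\beta}{1-\beta}\,p_e\,d_e\,V_e(\psi). \tag{3.1}$$

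The proof keeps a reserve $\Pi$ large enough to pay, forever, for any rise of the expected rewards above their starting values. The bonus in (3.1) pays for the expected growth of this reserve.

**Theorem 3.2.** For every state $i$ and prior $\psi^0$, $\;v_i(\psi^0)\le u_i(G(\psi^0))$.

**Proof.** Write $a_e=\mu_e(\psi^0)$ and $u=u(G(\psi^0))$. Let $\Psi$ be the set of $\psi$ with $t_e\ge t_e^0$ for all $e$; it is closed under updating. On $\Psi$ define the bounded functions

$$y_e(\psi)=\max\{\mu_e(\psi)-a_e,\ 0\},\qquad \Pi(\psi)=\frac1{1-\beta}\sum_{\text{all }e}p_e\,d_e\,y_e(\psi). \tag{3.2}$$

By (2.2),

$$(t_e+1)(\mu_e'-a_e)=t_e(\mu_e-a_e)+(x-a_e)\le t_ey_e+(1-a_e)x.$$

The right side is nonnegative, so it also bounds $t_e+1$ times the updated $y_e$. Average over $x$ and use $\mu_e\le a_e+y_e$ to obtain

$$M_ey_e\le\frac{t_ey_e+(1-a_e)\mu_e}{t_e+1}\le y_e+\frac{a_e(1-a_e)}{t_e+1}\le y_e+V_e(\psi^0). \tag{3.3}$$

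An observation on $e$ changes only the term of $\Pi$ which belongs to $e$. Also $E_e(\psi)\le E_e(\psi^0)+d_ey_e$. Thus (3.1) and (3.3) give

$$E_e(\psi)+\beta M_e\Pi\le G_e(\psi^0)+d_ey_e+\beta\,\Pi. \tag{3.4}$$

Now put $W_i(\psi)=u_i+\Pi(\psi)$. For every $i$ and $k$, by (3.4), (2.4) and (3.2),

$$
\begin{aligned}
S_i^kW&\le\sum_jp_e\big[G_e(\psi^0)+\beta u_j\big]+\sum_jp_ed_ey_e+\beta\,\Pi\\
&\le u_i+(1-\beta)\Pi+\beta\,\Pi=W_i.
\end{aligned}
$$

Lemma 2.1 gives $v\le W$ on $\Psi$. Since $\Pi(\psi^0)=0$, the theorem follows. Q.E.D.

### C. Wolf's Theorem

Wolf's upper reward vector, defined by his equations (5.47) and (5.54), is

$$F_e(\psi)=E_e(\psi)+\beta\,\ell_e\,\Delta_e,\qquad \Delta_e=\frac{p_ed_e}{1-\beta}, \tag{3.5}$$

where $\ell_e$ is the probability of one of the two rewards. With the signs printed in his (5.47), $\ell_e=1-\mu_e$. With the opposite signs, which are the ones that agree with his Theorem 5.3, $\ell_e=\mu_e$. The next theorem holds under either reading.

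**Theorem 3.3.** In the model of Chapter II, with $0<\beta<1$ and two distinct rewards on each arc, for every $i$ and $\psi$,

$$u_i(E(\psi))\le v_i(\psi)\le u_i(G(\psi))<u_i(F(\psi)). \tag{3.6}$$

**Proof.** Only the last inequality remains. Since $V_e<\min\{\mu_e,1-\mu_e\}\le\ell_e$, the inequality $G_e<F_e$ holds whenever $p_e>0$. Lemma 2.1, applied to (2.4), gives $u(G)\le u(F)$. Each sum in (2.4) is then strictly smaller for $G$ than for $F$, and so is the maximum of these sums. Q.E.D.

If $\beta=0$, or if the two rewards on some arc coincide, the proofs still give (3.6) with weak inequalities. Strictness can then fail; for $\beta=0$ all four quantities are equal.

Wolf also proposes a sharper $F$ in his equations (5.45) and (5.46), and the theorem covers it as well. For a fixed $n\ge1$ he takes, with the subscript $e$ omitted,

$$\Delta=p\,d\Big(\sum_{h<n}\beta^h\delta_h+\sum_{h\ge n}\beta^h\Big),\qquad
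\delta_h=\begin{cases}\dfrac{s+h}{t+h}-\dfrac{s}{t+1+h}, & \ell=1-\mu,\\[2ex] \dfrac{s+1+h}{t+1+h}-\dfrac{s}{t+h}, & \ell=\mu.\end{cases}$$

In both cases $\delta_0\le\delta_h<1$ and $\ell\,\delta_0=V$. Again $G_e<F_e$ whenever $p_e>0$, which is all that the proof of Theorem 3.3 requires.

### D. The Choice of an Alternative

Wolf uses his bounds to discard alternatives, as MacQueen (7) did for known rewards. Let $L_i(\psi)=u_i(E(\psi))$ and $U_i(\psi)=u_i(F(\psi))$.

**Corollary 3.4.** Under the assumptions of Theorem 3.3, fix $i$, $\psi$, an alternative $k^*$ and integers $m,n\ge0$. Suppose that

$$S_i^k(B^mU)(\psi)\le(B^nL)_i(\psi)\qquad\text{for all }k\ne k^*. \tag{3.7}$$

Then $k^*$ is the only optimal alternative in state $i$ at $\psi$.

**Proof.** By Theorem 3.3, $L\le v<U$ everywhere. The operators $S_i^k$ and $B$ preserve both weak and strict inequalities which hold everywhere, so $B^nL\le v<B^mU$. For $k\ne k^*$,

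$$S_i^kv(\psi)<S_i^k(B^mU)(\psi)\le(B^nL)_i(\psi)\le v_i(\psi).$$

Only $k^*$ can attain the maximum in $v=Bv$. Q.E.D.

The case $m=n=0$ contains Wolf's Theorem 5.6, and the case $m=n-1$ contains his Theorem 5.7.

## IV. LITERATURE CITED

1. Araya-López, M., Thomas, V., and Buffet, O. Near-optimal BRL using optimistic local transitions. Proceedings of the 29th International Conference on Machine Learning. arXiv:1206.4613. 2012.

2. Brezzi, M. and Lai, T. L. Incomplete learning from endogenous data in dynamic allocation. Econometrica 68: 1511-1516. 2000.

3. Denardo, E. V. Contraction mappings in the theory underlying dynamic programming. SIAM Review 9: 165-177. 1967.

4. Edwards, J., Fearnhead, P., and Glazebrook, K. On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. arXiv:1607.05970. 2016.

5. Howard, R. A. Dynamic programming and Markov processes. Cambridge, Massachusetts, M.I.T. Press. 1960.

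6. Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. Proceedings of the 26th International Conference on Machine Learning. 2009.

7. MacQueen, J. A test for suboptimal actions in Markovian decision problems. Operations Research 15: 559-561. 1967.

8. Martin, J. J. Bayesian decision problems and Markov chains. New York, John Wiley and Sons. 1967.

9. Ryzhov, I. O., Powell, W. B., and Frazier, P. I. The knowledge gradient algorithm for a general class of online learning problems. Operations Research 60: 180-195. 2012.

10. Sorg, J., Singh, S., and Lewis, R. L. Variance-based rewards for approximate Bayesian reinforcement learning. Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence. arXiv:1203.3518. 2010.

11. van Hee, K. M. Bayesian control of Markov chains. Mathematical Centre Tracts 95. Amsterdam, Mathematisch Centrum. 1978.

12. Whittle, P. Restless bandits: activity allocation in a changing world. Journal of Applied Probability 25A: 287-298. 1988.

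13. Wolf, F. K. Markovian decision processes with uncertain rewards. Ph.D. dissertation. Ames, Iowa, Iowa State University. 1970.
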